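# Frugal control beyond linear filters: when exact inference is optimal and what replaces it

Claude

*Autonomous unpublished manuscript*

**Significance.** An agent that pays for what it knows is usually expected to keep a blurred version of the Bayesian belief. We identify a cheaper option: keep many sharp alternatives, all calling for the same present action, and let later observations choose among them. For a class of large linear–Gaussian control tasks, at small information prices, we prove that this is asymptotically optimal. Every near-optimal agent in that class behaves almost like a Bayesian, yet its memory reveals almost nothing about the next observation beyond what its action reveals.

**Abstract.** Olivos-Castillo, Schrater and Pitkow proposed charging a controller a price $\lambda$ for the mutual information between the hidden state and its belief. Optimizing linear filters, they found a phase of small prices in which inference remains exact. We study this objective over all recursive strategies, including nonlinear and randomized ones. Consider linear–quadratic–Gaussian tasks with $n$ noisily observed state coordinates, $m\le n$ actions, invertible dynamics and a full-rank condition. If $m=n$, a Kalman filter is globally optimal at small prices. If $m<n$, exact inference is suboptimal at every sufficiently small positive price, by $\lambda^{1+1/\kappa+o(1)}$, where $\kappa$ is an explicit signal-to-noise ratio. For well-conditioned tasks with $m<n\le2m$ and small prices, we determine the optimum up to an error of order $\sqrt n$ nats, apart from logarithms. Linear strategies exceed our formula by order $n-m$ nats. Two further results hold at every positive price. In the Gaussian model, a stable, nondegenerate, time-invariant linear strategy is never optimal if its memory is more informative than its action. In any POMDP with finitely many states, bounded costs and a finite horizon, an optimal memory for many independent copies holds vanishing information per copy about the next observation, given the action.

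---

Optimal control under partial observation is built on the Bayesian belief. Olivos-Castillo, Schrater and Pitkow [1] asked what becomes of this belief when the agent pays for the information $I(s_t;b_t)$ that it holds about the hidden state. In a linear–quadratic–Gaussian (LQG) model they optimized linear filters and gains numerically, and found a transition from lossless to lossy inference at a positive price. Their objective places no restriction on the form of the belief. It therefore raises a question that linear filters cannot settle: what does an optimal frugal agent remember?

Neighboring theories do not answer this question. When the priced quantity is directed information, which measures communication, linear–Gaussian designs are optimal among all policies [2–4]. For instantaneous information costs, Shafieepoorfard, Raginsky and Meyn [5] construct Gaussian laws for a scalar, fully observed plant. Fox and Tishby [6] optimize linear controllers with costly memory and leave open when linearity is optimal. Recent lower bounds for recursive agents count memory states in finite models [7, 8], which is a different resource. Witsenhausen's counterexample [9, 10] warns that linear designs can fail once perfect recall is lost.

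The closest precedent for our approach is Fox and Tishby's observation [11] that an agent may forget information that its next observation will supply again. In source coding, this is the use of decoder side information by Wyner and Ziv [12] and by Heegard and Berger [13]. We implement it by hiding the belief among decoys, a device familiar from the fuzzy vault [14]. Our contribution is to show where this mechanism is optimal for the frugal objective, and what it forces on the memory. The main step is a set of lower bounds that hold in closed loop, for agents that can also reshape the distribution of the state.

## Results

### Paying for a memory

A *strategy* draws its memory $b_t$ from a kernel $f_t(\cdot\mid b_{t-1},o_t)$ and takes the action $a_t=g_t(b_t)$. The memory may lie in any standard Borel space. Computation, randomness and a clock are free. With stage cost $\ell$ and information measured in nats, the objective is

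$$J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\big[\mathbb E\,\ell(s_t,a_t)+\lambda I(s_t;b_t)\big].\tag{1}$$

In [1] the belief is written as a function of the history and implemented as a recursion. We take the recursion as part of the problem: the agent has no uncharged record of its past.

A strategy is *lossless* if $b_t$ yields the same posterior for $s_t$ as the full history. It is *linear* if $b_t$ is a linear function of $(b_{t-1},o_t)$ plus independent Gaussian noise, and $a_t$ is linear in $b_t$. Its dimension is arbitrary and its coefficients may vary in time.

### The Gaussian setting

Following [1], let

$$s_{t+1}=Ds_t+Ea_t+w_t,\qquad o_t=s_t+v_t,\qquad \ell(s,a)=s^\top C_ss+a^\top C_aa,\tag{2}$$

with $s_t\in\mathbb R^n$, $a_t\in\mathbb R^m$ and $m\le n$. The noises are independent, white and Gaussian, with covariances $Q,R\succ0$. We assume that $D$ is invertible, $C_s\succeq0$, $C_a\succ0$, and that the control Riccati equation has a stabilizing solution, with regulator gain $L_0$. Let $J^*(\lambda)$ be the infimum of (1) over strategies that keep the second moments of $s_t$ and $a_t$ bounded.

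Let $P$ be the steady-state Kalman posterior covariance, and set
$$S=DPD^\top+Q+R,\qquad K=PR^{-1},\qquad\Gamma=(I-K)D.$$
We start from $s_0\sim\mathcal N(0,DPD^\top+Q)$. Under every strategy, the state given the agent's full history is then $\mathcal N(x_t,P)$, where

$$x_{t+1}=\Gamma x_t+(I-K)Ea_t+Ko_{t+1}=Dx_t+Ea_t+K\nu_{t+1}.\tag{3}$$

The innovation $\nu_{t+1}\sim\mathcal N(0,S)$ is independent of that history.

Let $O_j(L)$ be the matrix that stacks $L,L\Gamma,\dots,L\Gamma^{j-1}$. Two estimates whose difference lies in $\ker O_j(L)$ prescribe the same next $j$ actions. Put $d=\lceil n/m\rceil$. We call the task *regular* if $O_j(L_0)$ has full rank for every $j\le d$. For $m=1$ this is observability of $(\Gamma,L_0)$.

A regular task has *conditioning* $\chi$ if:

- $d\le\chi$;
- the matrices $D^{\pm1},E,Q^{\pm1},R^{\pm1},C_s,C_a^{\pm1},L_0$ and the pseudoinverses $L_0^+,O_d(L_0)^+$ have operator norm at most $\chi$;
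- the $j$th powers of $\Gamma$ and $D+EL_0$ have norm at most $\chi(1-1/\chi)^j$.

Every regular task has finite conditioning, and independent copies of a task retain it. Below, $c,C,\lambda_0$ are positive constants that depend only on $\chi$. In particular, they do not depend on the dimension.

For a stabilizing gain $L$, the *Kalman loop* is the strategy $b_t=x_t$, $a_t=Lx_t$. Its stationary covariance solves $X=AXA^\top+KSK^\top$, where $A=D+EL$. At equilibrium, let $\mathcal C(L)$ be its expected stage cost, and define

$$\mathcal I(L)=I(s_t;x_t)=\tfrac12\log\frac{\det(X+P)}{\det P},\qquad
\mathcal W(L)=I(x_t;o_{t+1}\mid a_t)=\tfrac12\log\frac{\det(S+DX_aD^\top)}{\det S},$$

where $X_a=\operatorname{Cov}(x_t\mid a_t)$. Thus $\mathcal W$ measures how well the belief predicts the next observation beyond what the action predicts. Our results are stated through the finite-dimensional problems

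$$G_\omega(\lambda)=\inf_{L\text{ stabilizing}}\big\{\mathcal C(L)+\lambda[\mathcal I(L)-\omega\mathcal W(L)]\big\},\qquad\omega=0,\dots,d-1.\tag{4}$$

### Principles of frugal memory

#### Exact inference survives when the action reveals it

Two estimates that differ by $\delta$ can be told apart from the next $j$ observations with signal-to-noise ratio
$$\varphi_j(\delta)=\sum_{i=0}^{j-1}(D\Gamma^i\delta)^\top S^{-1}(D\Gamma^i\delta).$$
For $m<n$, with $X$ evaluated at $L_0$, define

$$\kappa=\max_{1\le j<d}\ \max_{0\ne\delta\in\ker O_j(L_0)}\frac{\varphi_j(\delta)}{\delta^\top X^{-1}\delta}>0.\tag{5}$$

This is the most evidence that can arrive about a direction of the belief before that direction is needed for acting.

**Theorem 1.** *Consider a regular task and $0<\lambda\le\lambda_0$.*

*(a) The best lossless strategy and the best linear strategy both cost $G_0(\lambda)$. This value is attained by a Kalman loop whose gain is the regulator gain for the state penalty $C_s+\frac\lambda2(X+P)^{-1}$, where $X$ is that loop's own covariance.*

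*(b) If $m=n$, then $J^*(\lambda)=G_0(\lambda)$.*

*(c) If $m<n$, then for a fixed task, as $\lambda\to0$,*
$$G_0(\lambda)-J^*(\lambda)=\lambda^{1+1/\kappa+o(1)}.$$

Part (a) establishes a lossless phase within the linear class, in any dimension. It also gives an exact form to the finding of [1] that an agent controls harder in order to simplify inference. Parts (b) and (c) show that, among regular tasks, this phase survives unrestricted optimization exactly when $m=n$. Otherwise the agent gains by forgetting the sign of a rare, large deviation, because later observations will almost certainly restore it.

#### Act like a Bayesian, remember in silence

For a fixed task and a vanishing price, that gain is small. In a large task, typical beliefs are already far apart, and the same mechanism changes the leading term.

**Theorem 2.** *Consider a regular task with $m<n$ and $0<\lambda\le\lambda_0$. Put $\Delta_n=\sqrt{n\log(n/\lambda)}+\log(n/\lambda)$.*

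*(a) We have*
$$G_{d-1}(\lambda)\le J^*(\lambda)\le G_1(\lambda)+C\lambda\Delta_n.$$
*Both $G_0-G_1$ and $G_0-G_{d-1}$ lie between $c\lambda(n-m)$ and $C\lambda(n-m)$.*

*(b) If $n\le2m$, then $d=2$ and the bounds match:*
$$J^*(\lambda)=\min_L\Big\{\mathcal C(L)+\lambda\big[I(s_t;a_t)+I(s_t;x_t\mid a_t,o_{t+1})\big]\Big\}+O(\lambda\Delta_n),\tag{6}$$
*where the information terms are those of the stationary Kalman loop with gain $L$.*

*(c) Suppose $n\le2m$, and let $L$ attain (6). Every strategy with $J\le G_1(\lambda)+\lambda\Delta$ satisfies, in long-run average,*
$$\mathbb E|a_t-Lx_t|^2\le C\lambda\Delta,\qquad\mathbb E\big|x_t-\mathbb E[x_t\mid b_t,o_{t+1}]\big|^2\le C\lambda\Delta,$$
$$I(b_t;o_{t+1}\mid a_t)\le\Delta,\qquad\mathbb E\big|\mathbb E[s_t\mid b_t]-\mathbb E[s_t\mid a_t]\big|^2\le C\Delta.$$

The theorem applies to a single coupled plant. The range $n\le2m$ includes the case of one actuator for each position–velocity pair. The information term in (6) has the Heegard–Berger form [13], with two readers of the memory. The actuator sees the memory alone, while the agent's future self also sees $o_{t+1}$.

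To interpret part (c), fix $\lambda$ and $\chi$, and let $n$ grow with $\Delta=o(n)$. The first line says that behavior is nearly Bayesian, and that one more observation recovers essentially the whole Kalman estimate. The second says that, before this observation arrives, no decoder reads the state from the memory appreciably better than from the action. We call such a memory *silent*.

The saving can be an arbitrarily large fraction of the information. Consider speed regulation with a position sensor:
$$D=\begin{pmatrix}\alpha&1\\0&1\end{pmatrix},\quad E=\begin{pmatrix}0\\1\end{pmatrix},\quad C_s=\operatorname{diag}(0,1),\quad C_a=1,\quad Q=R=I.\tag{7}$$
As $\alpha\uparrow1$, $\mathcal I(L_0)$ diverges while $\mathcal I(L_0)-\mathcal W(L_0)$ stays bounded. Choose $\alpha$ near 1, then a small price, then many copies. A near-optimal agent then holds an arbitrarily small fraction of the information held by the optimal linear agent.

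#### Prediction is wasteful at any price

The next two results need neither regularity nor a small price.

**Theorem 3.** *In model (2), fix any $\lambda>0$. Consider a time-invariant linear strategy with a stable closed loop and a nonsingular stationary covariance of $(s_t,b_t)$. If $I(s_t;b_t\mid a_t)>0$ at equilibrium, then another strategy has strictly smaller cost.*

The input–output controllers $a_t=\Phi a_{t-1}+\Psi o_t$ optimized in [1] escape this theorem because their memory is the action. Giving such a controller additional informative linear memory cannot produce an optimum.

Now take any POMDP with finitely many hidden states, bounded stage costs and times $0,\dots,T$. Let one agent control $N$ independent copies with a joint memory. Its cost $J$ is the sum over time of the terms in (1), divided by $N$. Let $J_N^*$ be the infimum of this cost.

**Theorem 4.** *For every $\lambda>0$, the limit $J_\infty^*=\lim_NJ_N^*$ exists, and every strategy for $N$ copies satisfies*
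$$J\ge J^*_\infty+\frac\lambda N\sum_{t<T}I(b_t;o_{t+1}\mid a_t).$$
*Hence $I(b_t;o_{t+1}\mid a_t)=o(N)$ along every asymptotically optimal sequence of strategies.*

## Discussion

The frugal objective distinguishes two ways of discarding information. Blurring a belief creates uncertainty that later observations only partly repair. Mixing it with distant alternatives creates uncertainty that they can remove almost entirely. Linear strategies can only blur, which is why they remain lossless at small prices in every regular task.

This bears on the interpretation of neural representations. Information about the future is often taken as a measure of a representation's usefulness [15]. In the settings of Theorems 2c and 4, an efficient memory eliminates its information about the next observation, apart from the part carried by the action. Near-Bayesian behavior then coexists with a belief that cannot be decoded until the next stimulus. This resembles reports of working-memory contents that become decodable after a sensory impulse [16], although in our model the stimulus must itself be informative about the state.

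Several limitations remain. Theorems 1 and 2 concern small prices, and we do not locate the transition at larger ones. For $n>2m$, which includes the cart-pole and drone of [1], Theorem 2 does not determine the leading constant. Our decoy lists are also exponentially long. Mutual information does not charge for this, so our results also mark a difference between informational and computational frugality. Modular or lattice codes are natural compact substitutes for the lists, but we have not analyzed them.

## Methods

### Conventions

Write $|z|_M^2=z^\top Mz$. Let $h_P$ and $h_S$ be the entropies of $\mathcal N(0,P)$ and $\mathcal N(0,S)$, and let $h_2$ be the binary entropy. Constants may change between lines, and $\lambda_0\le1/2$ is reduced finitely many times. In the proofs of Theorems 1c and 3 only, constants may depend on the whole task and, for Theorem 3, on the given strategy and price.

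We have $(Q^{-1}+R^{-1})^{-1}\preceq P\preceq R$ and $X\succeq KSK^\top$. So for $L$ in a ball of radius $c$ about $L_0$, the matrices $P,S,K,X,LXL^\top$ and their inverses have norm at most $C$. On that ball, $\|O_d(L)^+\|\le C$ and the powers of $A$ decay at a uniform geometric rate.

Brackets $\langle\cdot\rangle$ denote time averages along a sequence of horizons on which all the bounded averages below converge, and $J$ is read along that sequence. Our bounds hold for every such sequence, and hence for upper limits.

Let $\mathcal H_t$ be the agent's history, including its random draws. Define the *forgotten information*
$$F_t=I(s_t;\mathcal H_t\mid b_t)=I(s_t;x_t\mid b_t)=h(s_t\mid b_t)-h_P.$$
Then $I(s_t;b_t)=h(s_t)-h_P-F_t$.

For $L$ near $L_0$, the stationary Kalman loop has state density $\gamma=\mathcal N(0,X+P)$. Its density of $o_{t+1}$ given $a_t=a$ is
$$q(\cdot\mid a)=\mathcal N(DHa+Ea,S_a),\qquad H=XL^\top(LXL^\top)^{-1},\quad S_a=S+DX_aD^\top.$$
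For an arbitrary strategy, put
$$u_t=a_t-Lx_t,\qquad\epsilon=\langle\mathbb E|u_t|^2\rangle,\qquad U_t=-\mathbb E\log q(o_{t+1}\mid a_t)-h_S.$$

### Separating action errors from forgetting

**Lemma 1.** *For $\omega\in\{0,\dots,d-1\}$ and $\lambda\le\lambda_0$, there is a gain $L$ with $\|L-L_0\|\le C\lambda$ that uniquely attains $G_\omega(\lambda)$. With this gain, every strategy satisfies*
$$c\epsilon\le J-G_\omega(\lambda)+\lambda\langle F_t\rangle-\omega\lambda\langle U_t\rangle\le C\epsilon.\tag{8}$$

*Proof.* We first bound how far control can move the law of the state. Draw $x^\circ_0\sim\mathcal N(0,X)$ independently, and let $x_{t+1}^\circ=Ax_t^\circ+K\nu_{t+1}$. The difference $z_t=x_t-x_t^\circ$ obeys $z_{t+1}=Az_t+Eu_t$. Adding the independent error $s_t-x_t\sim\mathcal N(0,P)$ to $x_t$ and to $x_t^\circ$ gives the law of $s_t$ and $\gamma$, respectively. Stability of $A$ and convexity of relative entropy yield

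$$\langle\mathbb E|z_t|^2\rangle\le C\epsilon,\qquad\langle\mathrm{KL}(s_t\|\gamma)\rangle\le\tfrac12\langle\mathbb E|z_t|^2_{P^{-1}}\rangle\le C\epsilon.\tag{9}$$

Next, taking $s\sim\mathcal N(x,P)$ and $o\sim\mathcal N(Dx+Ea,S)$, define
$$\Lambda_L(x,a)=\mathbb E\big[\ell(s,a)-\lambda\log\gamma(s)+\omega\lambda\log q(o\mid a)\big]-\lambda h_P+\omega\lambda h_S.$$
This is a quadratic form plus a constant. For every strategy,

$$\mathbb E\ell(s_t,a_t)+\lambda I(s_t;b_t)=\mathbb E\Lambda_L(x_t,a_t)-\lambda\mathrm{KL}(s_t\|\gamma)-\lambda F_t+\omega\lambda U_t.\tag{10}$$

We now choose $L$ to be optimal for its own $\Lambda_L$. A Lyapunov equation gives the matrix $V_L$ for which

$$\Lambda_L(x,a)+|Dx+Ea|^2_{V_L}-|x|^2_{V_L}\tag{11}$$

is constant on $a=Lx$. The matrix $\Theta$ of (11) in the variable $a$ satisfies $C_a-C\lambda I\preceq\Theta\preceq CI$. Let $\mathcal T_\lambda(L)x$ be the minimizer of (11) over $a$.

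At $\lambda=0$ this map is Hewer's iteration [17]. It fixes $L_0$. Its derivative vanishes there because, with $\Theta_0$ the value of $\Theta$ at $L_0$,
$$V_L-V_{L_0}=\sum_{j\ge0}(A^\top)^j(L-L_0)^\top\Theta_0(L-L_0)A^j.$$
The map $(L,\lambda)\mapsto\mathcal T_\lambda(L)$ is built from products, uniformly bounded inverses and geometrically convergent Lyapunov series. Its first two derivatives are therefore bounded by $C$ in operator norm. Consequently, $\|\mathcal T_\lambda(L_0)-L_0\|\le C\lambda$, and the derivative in $L$ has norm at most $C(\|L-L_0\|+\lambda)$. The contraction theorem gives a fixed point within $C\lambda$ of $L_0$.

At the fixed point, (11) equals $|a-Lx|^2_\Theta$ plus a constant. The $V_L$ terms telescope by (3). Evaluating the constant on the Kalman loop gives
$$\langle\mathbb E\Lambda_L\rangle=\mathcal C(L)+\lambda[\mathcal I(L)-\omega\mathcal W(L)]+\langle\mathbb E|u_t|^2_\Theta\rangle.$$
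With (9) and (10), this proves (8) with the value of the objective (4) at $L$ in place of $G_\omega$.

Finally, apply that inequality to the Kalman loop of any other stabilizing gain $L'$. There $F_t=0$, $\langle U_t\rangle\ge\mathcal W(L')$ and $\epsilon>0$. Thus $L$ is the unique minimizer in (4). ∎

For $\omega=0$, the fixed-point condition is the regulator equation with state penalty $C_s+\frac\lambda2(X+P)^{-1}$.

### Bounding what can be forgotten

Fix $t$, and let $\mathcal D_j=(b_t,o_{t+1},b_{t+1},\dots,o_{t+j},b_{t+j})$. By (3), $x_{t+j}-\Gamma^jx_t$ is a function of $\mathcal D_j$. Since $a_{t+j}=Lx_{t+j}+u_{t+j}$, so is $L\Gamma^jx_t+u_{t+j}$. Stacking these vectors and applying $O_d(L)^+$ gives a function $\hat x_t$ of $\mathcal D_{d-1}$ with

$$\mathbb E|\hat x_t-x_t|^2\le C\sum_{j<d}\mathbb E|u_{t+j}|^2.\tag{12}$$

A memory update adds no information about $x_t$ beyond its inputs. The chain rule therefore gives

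$$F_t\le\sum_{j=1}^{d-1}I(x_t;o_{t+j}\mid\mathcal D_{j-1})+I(x_t;s_t\mid\mathcal D_{d-1}).\tag{13}$$

Let $Z_t=\mathbb E\,\mathrm{KL}\big(p(o_{t+1}\mid b_t)\,\|\,q(\cdot\mid a_t)\big)$. The $j$th summand in (13) equals
$$h(o_{t+j}\mid\mathcal D_{j-1})-h_S\le h(o_{t+j}\mid b_{t+j-1})-h_S=U_{t+j-1}-Z_{t+j-1}.$$

For the last term, condition on $x_t=x$ and $\mathcal D_{d-1}$. The memory kernels cancel in Bayes' rule. The density of $s_t$ is thus proportional to $\mathcal N(x,P)$ times a Gaussian likelihood that does not involve $x$. It has a covariance $P'\preceq P$, and its mean is $P'P^{-1}x$ plus a function of $\mathcal D_{d-1}$. Its relative entropy from the same density with $x$ replaced by $\hat x_t$ is at most $\frac12|x-\hat x_t|^2_{P^{-1}}$. The expectation of this quantity bounds $I(x_t;s_t\mid\mathcal D_{d-1})$.

Hence $\langle F_t\rangle\le(d-1)\langle U_t-Z_t\rangle+C\epsilon$. Lemma 1 with $\omega=d-1$ gives

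$$J\ge G_{d-1}(\lambda)+c\epsilon+(d-1)\lambda\langle Z_t\rangle.\tag{14}$$

This proves **Theorem 1b** and the **lower bound in Theorem 2a**.

**Proof of Theorem 2c.** For $d=2$, (14) gives $\epsilon\le C\lambda\Delta$ and $\langle Z_t\rangle\le\Delta$. The first line of the claim follows from this and (12). For the second, note that $Z_t\ge I(b_t;o_{t+1}\mid a_t)$. Also, relative entropy from a Gaussian is at least the contribution of the difference in means, so
$$Z_t\ge\tfrac12\mathbb E\big|D(\mathbb E[s_t\mid b_t]-Ha_t)\big|^2_{S_a^{-1}}\ge c\,\mathbb E\big|\mathbb E[s_t\mid b_t]-\mathbb E[s_t\mid a_t]\big|^2.\qquad∎$$

**Proof of Theorem 1a.** Use Lemma 1 with $\omega=0$. Lossless strategies have $F_t=0$, so they cost at least $G_0$.

For a linear strategy, $x_t$ given $b_t$ is Gaussian with a nonrandom covariance $Y$. Let $\mu_i$ be its eigenvalues. As a function of $x_t$, the likelihood of the remaining data in $\mathcal D_{d-1}$ is Gaussian, with precision form $\varphi_{d-1}\le C|\cdot|^2$. Therefore
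$$\operatorname{Cov}(x_t\mid\mathcal D_{d-1})\succeq Y(I+CY)^{-1},\qquad\sum_i\frac{\mu_i}{1+C\mu_i}\le\mathbb E|\hat x_t-x_t|^2.$$
Moreover, $Y\preceq\mathbb Ex_tx_t^\top\preceq2X+2\mathbb Ez_tz_t^\top$. Weyl's inequality gives
$$\operatorname{tr}Y\le\sum_i\min(\mu_i,2\|X\|)+2\mathbb E|z_t|^2\le C\,\mathbb E|\hat x_t-x_t|^2+2\mathbb E|z_t|^2.$$
Since $F_t=\frac12\log\det(I+P^{-1}Y)\le C\operatorname{tr}Y$, we obtain $\langle F_t\rangle\le C\epsilon$. By (8), $J\ge G_0$. The Kalman loop of Lemma 1 is both linear and lossless, and it attains $G_0$. ∎

### Bounding the gain from rare confusions

We prove the upper bound on $G_0-J^*$ in Theorem 1c. Use the gain $L$ of Lemma 1 with $\omega=0$. Write $\|\delta\|^2=\delta^\top X^{-1}\delta$ for vectors, and let $\kappa_\lambda$ be (5) evaluated at $L$. By regularity, the kernels of the $O_j(L)$ vary continuously near $L_0$. Thus $\kappa_\lambda\to\kappa$.

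Let $x'$ be a copy of $x_t$ that is conditionally independent of it given $b_t$, and put $\delta=x_t-x'$. Comparing $\mathcal N(x_t,P)$ with $\mathcal N(\mathbb E[x_t\mid b_t],P)$ gives $F_t\le C\,\mathbb E\|\delta\|^2$.

We use Le Cam's two-point method [18]. Fix $b_t$, and compare the laws of $\mathcal D_j$ started from the two estimates $x_t$ and $x'$. On the same data, the two filters differ by $\Gamma^i\delta$ after $i$ steps. The log-likelihood ratio is therefore Gaussian with variance $\varphi_j(\delta)$. The two laws have overlap $2\mathsf N(\frac12\sqrt{\varphi_j(\delta)})$, where $\mathsf N$ is the standard normal upper tail.

On the same data, the two values of $u_{t+j}$ differ by $L\Gamma^j\delta$. Their squared norms thus sum to at least $\frac12|L\Gamma^j\delta|^2$. Integrating over the overlap and averaging gives

$$\mathbb E\psi(\delta)\le2\sum_{j<d}\mathbb E|u_{t+j}|^2,\qquad\psi(\delta)=\sum_{j=0}^{d-1}|L\Gamma^j\delta|^2\,\mathsf N\Big(\tfrac12\sqrt{\varphi_j(\delta)}\Big).\tag{15}$$

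*Moderate differences.* We claim that, for $r\ge2$ and $\|\delta\|\le2r$,

$$\|\delta\|^2\le e^{\kappa_\lambda r^2/2+Cr}\,\psi(\delta).\tag{16}$$

If $|L\Gamma^j\delta|<1$ for all $j<d$, then injectivity of $O_d(L)$ gives $\|\delta\|\le C$ and $\psi(\delta)\ge c\|\delta\|^2$. Otherwise, take the first $j$ with $|L\Gamma^j\delta|\ge1$. If $j=0$, then $\varphi_j=0$. If $j\ge1$, then $\delta$ lies within distance $C$ of $\ker O_j(L)$. In both cases $\frac12\sqrt{\varphi_j(\delta)}\le r\sqrt{\kappa_\lambda}+C$, so $\psi(\delta)\ge\mathsf N(r\sqrt{\kappa_\lambda}+C)$. This proves (16).

*Large differences.* By symmetry,
$$\mathbb E[\|\delta\|^2;\|\delta\|>2r]\le8\,\mathbb E[\|x_t\|^2;\|x_t\|>r].$$
On the event $\|x_t\|>r$, either $\|x_t\|<r\|z_t\|$ or $\|x_t^\circ\|\ge(1-1/r)\|x_t\|$. The second alternative implies $\|x_t^\circ\|>r-1$ and $\|x_t\|\le2\|x_t^\circ\|$. Since $\|x_t^\circ\|^2$ is chi-squared with $n$ degrees of freedom,
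$$\mathbb E[\|x_t\|^2;\|x_t\|>r]\le r^2\,\mathbb E\|z_t\|^2+e^{-r^2/2+Cr}.$$

Combining these bounds with (9), (15) and (16) gives
$$\langle F_t\rangle\le e^{Cr}\big(e^{\kappa_\lambda r^2/2}\epsilon+e^{-r^2/2}\big).$$
Choose $r$ so that $\lambda e^{Cr+\kappa_\lambda r^2/2}$ equals the constant $c$ in (8). Then $r^2/2=(1+o(1))\kappa^{-1}\log(1/\lambda)$, and every strategy satisfies
$$J\ge G_0-\lambda e^{Cr-r^2/2}=G_0-\lambda^{1+1/\kappa+o(1)}.\qquad∎$$

### Repeating a finite episode

Our Gaussian constructions modify a *base* strategy. This is a time-invariant linear strategy with memory $y_t$ and action $Ly_t$. We require its chain $(s_t,y_t)$ to be stable, with nonsingular stationary covariance.

An *episode* lasts $T_e$ steps. During it, the memory holds several candidates for $y_t$, all prescribing the same action. A label $k_t$, with at most $M$ values, identifies the true candidate. The label belongs to the history but need not be stored. At specified times, including the end of the episode, a decoder selects one candidate. If the decoder errs, we treat its choice as the new true value of $y_t$, and we require this jump to have norm at most $B$.

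The *repeated strategy* alternates $T_g$ unmodified steps with episodes. A *cycle* is an episode together with the gap that follows it. The *ideal cycle* starts from the stationary law and has all decoding errors corrected. Let $p$ be the probability that it needs a correction.

We will use the following continuity bound. Suppose that $(k,W)$ and $(k',W')$ agree except with probability at most $\eta\le\frac12$, and that $k,k'$ take at most $M$ values. Then

$$|\mathsf H(k\mid W)-\mathsf H(k'\mid W')|\le\eta\log M+h_2(\eta),\tag{17}$$

where $\mathsf H$ is Shannon entropy. Indeed, conditioning on the indicator of agreement lowers each entropy by an amount in $[0,h_2(\eta)]$. The two conditioned entropies differ by at most $\eta\log M$.

**Lemma 2.** *There are $C$ and $\theta<1$, depending only on the base, with the following property. Let $T_g\ge C$ and*
$$p+C\theta^{T_g}(\sqrt n+B)\le\eta\le\tfrac12.$$
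*Then $(s_t,y_t)$ stays within $CB$ of the unmodified chain. Each cycle can be coupled to the ideal cycle so that, with probability at least $1-\eta$, they coincide and no decoder errs.*

*If the base is a Kalman loop from Lemma 1, the constants depend only on $\chi$, and*

$$\epsilon\le CB^2\eta,\qquad\langle F_t\rangle\ge\frac1{T_e+T_g}\sum_{t<T_e}I^{\rm ideal}(s_t;k_t\mid b_t)-2\eta\log M-2h_2(\eta).\tag{18}$$

*Proof.* Under common noise, the modified and unmodified chains differ by a stable linear response to the jumps. This gives the bound $CB$.

Given their initial values, two runs of the chain over a gap end in Gaussian laws with the same covariance, which is at least $cI$. Their means differ by at most $C\theta^{T_g}$ times the initial distance. Compare with a stationary run and apply Pinsker's inequality. The law at the start of an episode is then within total variation $C\theta^{T_g}(\sqrt n+B)$ of the stationary law. Couple the starting values maximally and use common noise afterwards. The cycles agree until the first decoding error.

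For a Kalman loop, the transition matrix in the coordinates $(s-y,y)$ is block triangular with diagonal blocks $\Gamma$ and $A$. The one-step noise $(w,K(w+v))$ of $(s,y)$ is uniformly nondegenerate. So the constants depend only on $\chi$.

By (3), $y_t-x_t$ is the response of $\Gamma$ to the jumps, and $u_t=L(y_t-x_t)$. This bounds $\epsilon$. Finally, $F_t\ge I(s_t;k_t\mid b_t)$ because $k_t$ belongs to $\mathcal H_t$. Applying (17) twice completes the proof. ∎

### Forgetting a sign

**Completion of Theorem 1c.** Take as base the Kalman loop for $\omega=0$. Let $j$ and $\delta_*\in\ker O_j(L)$ attain $\kappa_\lambda$, with $\|\delta_*\|=1$. At the start of an episode, write
$$y=y_\perp+\xi\delta_*,\qquad\xi=\delta_*^\top X^{-1}y.$$
In the ideal cycle, $\xi$ is standard normal and independent of $y_\perp$.

If $r\le|\xi|\le2r$, store only $(y_\perp,|\xi|)$, and let $k$ be the sign of $\xi$. Otherwise run the base unchanged. The sign is dropped with probability $\pi_r=e^{-r^2/2+O(\log r)}$.

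After dropping the sign, record the observations and run both candidate filters. They differ by $2|\xi|\Gamma^i\delta_*$, so they prescribe the same actions at steps $i=0,\dots,j-1$. At step $j$, select the more likely sign. The conditional error probability is $\mathsf N(|\xi|\sqrt{\kappa_\lambda})\le e^{-\kappa_\lambda r^2/2}$, and $B\le Cr$.

In the ideal cycle the dropped sign is uniform given $b_0$. The later observations are independent of it given $(s_0,b_0)$. Data processing and Fano's inequality give, for large $r$,

$$I^{\rm ideal}(s_0;k\mid b_0)\ge\pi_r\big[\log2-h_2(e^{-\kappa_\lambda r^2/2})\big]\ge\pi_r/2.\tag{19}$$

With $T_g=\lceil Cr^2\rceil$, Lemma 2 applies with $\eta=2\pi_re^{-\kappa_\lambda r^2/2}$. It gives $\langle F_t\rangle\ge c\pi_r/r^2$ and $\epsilon\le Cr^2\eta$. Choose the large root $r$ of $r^5e^{-\kappa_\lambda r^2/2}=\lambda$. By (8),
$$G_0-J\ge\lambda\pi_r\big(cr^{-2}-Cr^{-3}\big)=\lambda^{1+1/\kappa+o(1)}.\qquad∎$$

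**Proof of Theorem 3.** Take the given strategy as base. Since $I(s;y\mid Ly)>0$, the linear function $\mathbb E[s\mid y]$ varies along some $\delta_*\in\ker L$. Because $D$ is invertible, the conditional mean of the next observation also varies along $\delta_*$.

Apply the preceding construction with $j=1$, using the stationary covariance of $y$ in place of $X$. For some $\kappa'>0$, the conditional error probability is at most $e^{-\kappa'r^2/2}$. By the argument for (19), the ideal cycle costs at least $\lambda\pi_r/2$ less than the stationary base. Lemma 2 applies with a cycle of length at most $Cr^2$ and $\eta=2\pi_re^{-\kappa'r^2/2}$.

It remains to compare actual and ideal cycles. Let $\mathcal Z$ be the event that they disagree, with probability $\eta'\le\eta$. The actual chain is within $Cr$ of a Gaussian chain with bounded covariance. Hence, at each step,
$$\mathbb E[\ell;\mathcal Z]\le C\eta\big(r^2+\log(1/\eta)\big).$$
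Conditioning on the indicator of $\mathcal Z$ in both cycles gives
$$I(s;b)\le I^{\rm ideal}(s;b)+2h_2(\eta')+\eta'I(s;b\mid\mathcal Z).$$
The second-moment bound gives $h(s\mid\mathcal Z)\le C\log(r/\eta')$. The density of $s$ given $b$ is a mixture of Gaussians with covariance $P$, so it is at most $C$. Given also $\mathcal Z$, it is at most $C/\mathbb P(\mathcal Z\mid b)$. Jensen's inequality then gives $-\eta'h(s\mid b,\mathcal Z)\le\eta'\log(C/\eta')$.

Each actual step therefore costs at most $Cr^2\eta$ more than the ideal one. Relative to the base, the cost of a cycle changes by at most $Cr^4\eta-\lambda\pi_r/2$. This is negative for large $r$. ∎

### Hiding a belief among decoys

Let $y$ be a memory, $a$ its action and $o$ the next observation. Draw $M-1$ independent decoys from the law of $y$ given $a$. Insert $y$ at a uniformly random position $k$, and store the list. All entries prescribe $a$. They are conditionally independent and identically distributed given $a$, so $k$ is uniform given the list.

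When $o$ arrives, select the entry with the largest information density $\imath=\log\frac{p(o\mid y)}{p(o\mid a)}$. A decoy has $\mathbb Ee^{\imath}\le1$. Markov's inequality and a union bound give Shannon's random-coding estimate [19]: for every $\sigma>0$,

$$\mathbb P(\text{error})\le\mathbb P(\imath\le\log M+\sigma)+e^{-\sigma},\tag{20}$$

where $\imath$ on the right is that of the true entry.

**Completion of Theorem 2a,b.** Take as base the Kalman loop for $\omega=1$, and write $\mathcal W=\mathcal W(L)$. The matrix $X_a$ has rank $n-m$, and its nonzero eigenvalues lie between the extreme eigenvalues of $X$. So for every gain near $L_0$,
$$c(n-m)\le\mathcal W\le C(n-m).$$
Evaluating the objectives (4) at one another's minimizers gives the stated bounds on $G_0-G_1$ and $G_0-G_{d-1}$.

In canonical coordinates, $\imath-\mathcal W$ is a sum of at most $n$ independent terms $\rho_i\xi_i\xi_i'$. Here $0\le\rho_i<1$, and $\xi_i,\xi_i'$ are independent standard normals. For $0\le\beta\le\frac12$,
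$$\mathbb Ee^{-\beta(\imath-\mathcal W)}=\prod_i(1-\beta^2\rho_i^2)^{-1/2}\le e^{n\beta^2}.$$
Taking $\beta=\min(\sqrt{\sigma/n},\frac12)$ gives $\mathbb P(\imath\le\mathcal W-2\sqrt{n\sigma}-4\sigma)\le e^{-\sigma}$. Set
$$M=\max\big\{1,\lfloor\exp(\mathcal W-2\sqrt{n\sigma}-5\sigma)\rfloor\big\}.$$
By (20), each ideal decoding fails with probability at most $2e^{-\sigma}$.

At every step of an episode, hide $y_t$ in a fresh list, drawing the decoys from the stationary conditional law. On receiving $o_{t+1}$, decode and then update the filter. To bound the jumps, also store $k_t$ whenever some entry of the list has norm above $B/2$, and in that case decode from the stored label. With $B^2=C(n+\sigma)$, a Gaussian tail bound and $\log M\le Cn$ show that this happens with ideal probability at most $e^{-\sigma}$.

The next observation is independent of $k_t$ given $(s_t,b_t)$. By Fano's inequality,
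$$I^{\rm ideal}(s_t;k_t\mid b_t)\ge I^{\rm ideal}(o_{t+1};k_t\mid b_t)\ge(1-3e^{-\sigma})\log M-\log2.$$

Take $T_g=\lceil C\sigma\rceil$ and $T_e=nT_g$. Let $\sigma=C_1\log(n/\lambda)$, with $C_1$ sufficiently large in terms of $\chi$. Lemma 2 then applies with $\eta=(2T_e+1)e^{-\sigma}$ and gives
$$\epsilon\le\lambda/n,\qquad\langle F_t\rangle\ge\log M-C\ge\mathcal W-C\Delta_n.$$

Up to a constant, $U_t$ equals $\frac12\mathbb E|D(x_t-Ha_t)|^2_{S_a^{-1}}$, and
$$x_t-Ha_t=(I-HL)x_t^\circ+(I-HL)z_t-Hu_t.$$
The first term alone would give $U_t=\mathcal W$. By Cauchy–Schwarz and (9),
$$\langle U_t\rangle\le\mathcal W+C(\sqrt{n\epsilon}+\epsilon)\le\mathcal W+C.$$
The upper bound in (8) now yields $J\le G_1+C\lambda\Delta_n$.

Finally, in a Kalman loop, $x_t$ and $o_{t+1}$ are independent given $(s_t,a_t)$. The chain rule gives
$$\mathcal I-\mathcal W=I(s_t;a_t)+I(s_t;x_t\mid a_t,o_{t+1}),$$
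which proves (6). ∎

**Proof of Theorem 4.** Running strategies side by side shows that $NJ_N^*$ is subadditive. Hence $J_N^*$ converges to its infimum $J_\infty^*$.

Fix a strategy for $N$ copies, and put $W_t=I(b_t;o_{t+1}\mid a_t)$. This is finite because $W_t\le I(b_t;s_t\mid a_t)$. Run $r$ independent replicas, and denote their joint variables in bold. Fix $\zeta>0$. At each $t<T$, hide $\mathbf b_t$ in a list of size $M_t=\max\{1,\lfloor e^{r(W_t-\zeta)}\rfloor\}$, and decode it when $\mathbf o_{t+1}$ arrives.

In the run with errors corrected, the information density is a sum of $r$ independent terms with mean $W_t$. By the law of large numbers and (20) with $\sigma=r\zeta/2$, the probability of any error tends to zero. In that run, the list and the label together carry exactly the information about $\mathbf s_t$ that $\mathbf b_t$ carries. Data processing and Fano's inequality give
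$$I(\mathbf s_t;\text{list})=rI(s_t;b_t)-I(\mathbf s_t;k_t\mid\text{list})\le r\big[I(s_t;b_t)-W_t+\zeta\big]+o(r).$$

The actual run agrees with the corrected run with probability $1-o(1)$. Stage costs are bounded and $\mathbf s_t$ takes $e^{O(r)}$ values. By (17), the total costs of the two runs therefore differ by $o(r)$. Dividing by $rN$,
$$J_\infty^*\le J-\frac\lambda N\sum_{t<T}(W_t-\zeta)+o(1).$$
Let $r\to\infty$ and then $\zeta\to0$. ∎

### The speed-regulation example

In (7), take $\frac12\le\alpha<1$. The regulator gain is $L_0=(0,-(\sqrt5-1)/2)$.

Here $K=P$, and $P$ is not diagonal. If it were, then $DPD^\top+I=(P^{-1}-I)^{-1}$ would be diagonal, whereas its off-diagonal entry would be $P_{22}>0$. Thus $\Gamma_{21}=-\alpha P_{21}\ne0$, and the task is regular.

The matrices $P,S,K$ and their inverses are bounded uniformly in $\alpha$. The Lyapunov series gives $X_{11}\ge c/(1-\alpha^2)$, so $\mathcal I(L_0)\to\infty$. In contrast, $X_{22}$ is bounded, and $\operatorname{Cov}(x_t\mid s_t)=(X^{-1}+P^{-1})^{-1}$ is bounded below. So $I(s_t;a_t)$ is bounded. Also,
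$$\operatorname{Cov}(s_t\mid a_t,o_{t+1})\preceq2(D^\top D)^{-1},\qquad\operatorname{Cov}(s_t\mid x_t,o_{t+1})=(P^{-1}+\tfrac12D^\top D)^{-1},$$
so $I(s_t;x_t\mid a_t,o_{t+1})$ is bounded.

No strategy has average stage cost below $\mathcal C(L_0)$ per copy. For $N$ copies, a strategy meeting the upper bound of Theorem 2a therefore holds at most $\mathcal I(L_0)-\mathcal W(L_0)+o(1)$ nats per copy as $N\to\infty$. The optimal linear strategy of Theorem 1a holds $\mathcal I(L_0)+O(\lambda)$ nats per copy.
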